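# Optimal Rotation Equivariance Rates for Arbitrary-scale Super-Resolution of Smooth Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arbitrary-scale image super-resolution (ASISR) turns a pixel array into a function on the plane, using an encoder followed by an implicit neural representation (INR). Xie, Fu, Xu and Meng designed both modules for the group of $t$ rotations and bounded the end-to-end equivariance error by $O(\delta)$, where $\delta$ is the mesh size. We determine the best achievable order for each fixed $t\notin\{1,2,4\}$, for noise-free point samples of $C^s$ images rotated about a pixel. Keeping the filters and the INR, and changing the way they sample their inputs, we obtain the error $O(\delta^s(\delta/\rho)^\kappa)$. Here $\rho\ge\delta$ is the scale at which the image is read, and $\kappa=2/(\varphi(\operatorname{lcm}(4,t))-2)$, with $\varphi$ Euler's totient. This bound needs only bounded, compactly supported filters and an INR that is Lipschitz in its latent code. We then prove a matching lower bound for all algorithms. Consider any network with fixed Lipschitz kernels, a Lipschitz INR and a nonconstant continuum limit. Among methods that approximate this limit within $a$, the least worst-case equivariance error has order $\delta^{s+\kappa}a^{-\kappa/s}$, for $\delta^s\lesssim a\ll1$. For $C^2$ images and $t=8$, an $O(\delta)$ change of the output thus improves the bound from $\delta$ to $\delta^{5/2}$, and no such change does better. Among methods that also commute with pixel shifts, the optimal order is $\delta^s$.

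**Index Terms:** Arbitrary-scale super-resolution, rotation equivariance, implicit neural representation, lower bounds, cut-and-project sets.

## 1 Introduction

Arbitrary-scale image super-resolution produces images of every resolution from one low-resolution input. A typical network has two parts [2], [3], [4]. The encoder assigns a latent code to each pixel. The INR takes the code nearest to a query point, together with the offset of that point, and returns a color.

Rotating the scene should rotate the result. Xie, Fu, Xu and Meng [1] constructed a rotation equivariant (Rot-E) ASISR network for the group $S$ of $t$ equally spaced rotations. For $t=2,4$, the group preserves the pixel grid and their network is exactly equivariant. For general $t$, their main result [1, Theorem 3] bounds the error for $C^2$ images and rotations in $S$ by

$$
\left(\sqrt{2n_L}\,G^F\mathcal F\Big(\sum_{l=1}^L\frac{G_lF_0}{F_l}+G_0\Big)+\sqrt2\,G^x+O(\delta)\right)\delta,
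\qquad \mathcal F=\prod_{l=1}^Ln_{l-1}p^2F_l. \tag{1}
$$

Here $p$ is the filter size and $n_l$ is the width of layer $l$. The numbers $F_0,G_0$ bound the image and its gradient, and $F_l,G_l$ do the same for the filters. The numbers $G^F,G^x$ bound the derivatives of the INR in the code and in the coordinate.

This estimate leaves three issues. First, $G^x\delta$ is as large as the entire variation of the INR over a pixel, so (1) does not certify that sub-pixel detail rotates correctly. Second, a filter with maximum $F_l$ and radius $(p+1)\delta/2$ has $G_l\delta/F_l\ge2/(p+1)$. Hence (1) does not tend to zero when $p$ and the gain $G^F\mathcal F$ are fixed. Third, (1) does not say how much error the pixel grid forces on every method.

We address all three issues for point samples of $C^s$ images, rotations about a pixel, and fixed $t\notin\{1,2,4\}$. Our contributions are as follows.

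(1) We give a new discretization of the same network. Each orientation channel is stored on its own rotated grid, and the image is read at the points of a quasicrystal of spacing about $\rho\ge\delta$. The equivariance error is $O(\delta^s(\delta/\rho)^\kappa)$, with a constant free of $G^x$ and of all filter derivatives (Theorem 3). Already $s=2$ and $\rho=\delta$ give $O(\delta^2)$, also at a fixed filter size. A change of discretization is necessary, because the original one can have error of order $\delta$ (Proposition 1).

(2) For fixed Lipschitz kernels and a Lipschitz INR, we prove that the resulting trade-off between accuracy and equivariance is optimal (Theorem 4). The lower bound covers every map from pixel arrays to functions. It holds separately for every network with a nonconstant continuum limit.

(3) We identify what is required to go below the order $\delta^s$. One must give up exact equivariance to pixel shifts (Theorem 4). If the rotation center is a pixel corner, $t$ must also be a power of two (Corollary 3).

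Sec. 2 reviews earlier work. Sec. 3 presents the construction and its error analysis. Sec. 4 gives the optimality results, and Sec. 5 concludes. The proofs are in the supplementary material at the end.

## 2 Related Work

### 2.1 Arbitrary-scale Image Super-resolution

LIIF [2] introduced local implicit image functions. LTE [3] and OPE [4] use Fourier features of the offset. Rot-E versions of all three were constructed in [1]. We use these modules and their local equivariance [1, Corollary 1] unchanged. To our knowledge, (1) is the best previous end-to-end bound for ASISR under rotations that do not preserve the grid.

### 2.2 Equivariance Errors of Deep Networks

Group convolutions are exactly equivariant to the symmetries of a square or hexagonal grid [5], [6]. Dieleman et al. [7] obtained equivariance to quarter turns by rotating feature maps. Continuous filter parametrizations allow other angles [8], and discretization errors were estimated in [9], [10].

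For deep networks with pixel-valued output, Fu et al. [11, Theorem 1] proved a bound $C_1\delta^2+C_2p\delta/t$ at arbitrary angles. It does not cover an INR, and $C_1$ contains two derivatives of the filters. Tan et al. [12] treated learnable transformation groups, and Kundu and Kondor [13] analyzed interpolation-based steerable convolutions. These results are upper bounds for particular architectures.

### 2.3 Quasicrystals and Approximation Theory

Our sampling sets are cyclotomic cut-and-project sets [14], [15]. Their relation to near-coincidences of twisted lattices is known; see Ochana and Lifshitz [16]. The norm argument in Lemma 2 is the classical one for simultaneous approximation of algebraic numbers [17].

We also use local polynomial reproduction [18] and functions that vanish at sample points [19]. Our lower bound joins many such functions into a chain of indistinguishable inputs, a device familiar from approximate agreement in distributed computing [20]. What is new here is the sharp law relating accuracy and equivariance that these tools yield.

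## 3 Proposed Framework

### 3.1 Preliminary Knowledge

**Rotations.** Identify $\mathbb R^2$ with $\mathbb C$ and $\mathbb Z^2$ with $\mathbb Z[i]$. Put

$$
\omega=e^{2\pi i/t},\qquad S=\{1,\omega,\dots,\omega^{t-1}\},\qquad (\pi_Ar)(x)=r(A^{-1}x).
$$

Throughout, $t\notin\{1,2,4\}$. Then

$$
d=[\mathbb Q(i,\omega):\mathbb Q(i)]=\tfrac12\varphi(\operatorname{lcm}(4,t))\ge2,\qquad \kappa=\frac1{d-1}.
$$

**Images.** For $r:\mathbb R^2\to\mathbb R^{n_0}$, let $\|r\|$ be the supremum of its absolute values over points and channels. For an integer $s\ge1$ and $r\in C^s$, set

$$
|r|_j=\sup_{|e|=1}\|\partial_e^jr\|,\qquad \|r\|_s=\max_{0\le j\le s}|r|_j,\qquad \mathcal B_s=\{r:\|r\|_s\le1\}.
$$

These quantities are invariant under rotations and translations. The image hypothesis of [1] is $\|r\|_2<\infty$.

The pixel array of $r$ is its restriction to $\delta\mathbb Z^2$, where $0<\delta\le1$. The rotated input is the pixel array of $\pi_Ar$. We use the whole grid, so there are no boundary effects. A *method* $T$ is any map from pixel arrays to functions $\mathbb R^2\to\mathbb R^{n_0}$. We write $T(r)$ for its output on the pixel array of $r$.

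**Network parameters.** The encoder has $L$ layers with ReLU activation $\sigma$. Layer $l$ has $n_l/t$ channels per orientation and a bias $b^l$. Its matrix-valued filters are $\phi^1$ for $l=1$, and $\phi^l_A$, $A\in S$, for $l\ge2$. The local INR $\Phi$ takes a code $Y=(Y^A)_{A\in S}$ and an offset $u$. Features are stored at a mesh size $h$, whose default value is $\delta$. We assume the following.

**(H1)** The entries of the filters in layer $l$ are bounded by $F_l$ and vanish for $|x|\ge(p+1)h/2$.

**(H2)** For $U\in S$ and $|u|\le h$,

$$
\Phi\big((Y^{U^{-1}A})_{A}\big)(Uu)=\Phi(Y)(u),\qquad
|\Phi(Y)(u)-\Phi(Y')(u)|_\infty\le G^F|Y-Y'|_2 .
$$

The identity in (H2) is [1, Corollary 1]. The inequality is the Lipschitz form of the code-gradient hypothesis of [1]. It is needed only on a ball containing the codes that occur.

To compare different mesh sizes, we add a third assumption.

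**(H3)** We have $h\le1$ and $\phi^l=h^2k^l$, where the kernels $k^l$ are fixed, Lipschitz, and zero for $|x|\ge R$. The biases and $\Phi$ are fixed. For $|u|\le1$, the INR satisfies (H2) and is uniformly Lipschitz in $u$.

Under (H3) we take $p+1=\lceil2R/h\rceil$. For $C^2$ kernels, this scaling keeps the coefficient in (1) bounded.

### 3.2 Module Design

**Encoder on rotated grids.** Store orientation $A$ on $\Gamma_A=Ah\mathbb Z^2$. For a bounded input function $g$ and $y\in\Gamma_B$, define

$$
\begin{aligned}
Y^1(y,B)&=\sigma\Big(b^1+\sum_{z\in\Gamma_B}\phi^1\big(B^{-1}(y-z)\big)g(z)\Big),\\
Y^l(y,B)&=\sigma\Big(b^l+\sum_{A\in S}\sum_{z\in\Gamma_A}\phi^l_{B^{-1}A}\big(B^{-1}(y-z)\big)Y^{l-1}(z,A)\Big).
\end{aligned}\tag{2}
$$

**Assembling the INR.** Let $[x]_h$ round each coordinate to the nearest multiple of $h$, with ties rounded upward. Then $z_A(x)=A[A^{-1}x]_h$ is a point of $\Gamma_A$ nearest to $x$. Define

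$$
N_h(g)(x)=\Phi\Big(\big(Y^L(z_A(x),A)\big)_{A\in S}\Big)\Big(x-\frac1t\sum_{A\in S}z_A(x)\Big).\tag{3}
$$

Replacing every $\Gamma_A$ by $\delta\mathbb Z^2$ and every $z_A(x)$ by $[x]_\delta$ gives the network of [1], which we call $T^{\rm grid}$. For $h=\delta$, the two networks have the same parameters and the same density of features. Both call the INR once per query.

Under (H3), replace each sum $h^2\sum_z$ in (2) by an integral, and call the resulting features $e^l(y,B)$. The *continuum network* is

$$
\mathcal N(g)(x)=\Phi\big((e^L(x,A))_{A\in S}\big)(0).
$$

**Anchor points.** It remains to produce $g$ from the pixels. Interpolation is most accurate close to a pixel. We therefore look for an $S$-invariant set whose points are all unusually close to pixels.

**Lemma 1.** *For every $\rho\ge\delta$ there is a discrete set $X\subset\mathbb R^2$ such that:*

1. *$AX=X$ for all $A\in S$;*
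2. *every point of the plane is within $\rho$ of a point of $X$;*
3. *every point of $X$ is within $C_t\,\delta(\delta/\rho)^\kappa$ of $\delta\mathbb Z^2$.*

**Input layer.** Let $\Delta=\{(m,n)\in\mathbb Z_{\ge0}^2:m+n\le s-1\}$. Values on $\Delta$ determine a unique polynomial of total degree less than $s$. Define $Qr(z)$ as the value at $z$ of the polynomial interpolating $r$ on the pixels $[z]_\delta+\delta\Delta$.

By continuity there is $\varepsilon=\varepsilon(s)\in(0,1/2)$ with the following property. If each point of $\Delta$ moves by at most $\varepsilon$, interpolation remains uniquely solvable, and the absolute values at $0$ of the Lagrange polynomials sum to at most $2$.

For each $y\in\mathbb R^2$ and $\nu\in\Delta$, fix a point $x_\nu(y)\in X$ within $\rho$ of $y+(\rho/\varepsilon)\nu$. For a function $f$ on $X$, let $P_0f(y)$ be the value at $y$ of its interpolating polynomial on these points. The input layer is

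$$
\mathcal R_\rho r=P\big((Qr)|_X\big),\qquad P=\frac1t\sum_{A\in S}\pi_AP_0\pi_A^{-1}.\tag{4}
$$

It is linear and has no trainable parameters. Each output value uses a bounded number of pixels, all within distance $O(\rho)$. The complete method is

$$
T_{\rho,h}=N_h\circ\mathcal R_\rho .
$$

### 3.3 Equivariance Analysis

**Equivariance of the encoder and INR.** Put

$$
K=\sqrt{n_L}\,G^F\prod_{l=1}^Ln_{l-1}(p+1)^2F_l .
$$

This is the gain $\sqrt{n_L}\,G^F\mathcal F$ in (1), with $p+1$ in place of $p$. Under (H3) it is bounded uniformly in $h$.

**Theorem 1.** *Under (H1) and (H2), all bounded $g,g'$ and all $A\in S$ satisfy*

$$
N_h(\pi_Ag)=\pi_AN_h(g),\qquad \|N_h(g)-N_h(g')\|\le K\|g-g'\|.
$$

*If (H3) also holds, then uniformly for $r\in\mathcal B_1$,*

$$
\|N_h(r)-\mathcal N(r)\|\le Ch,\qquad \|T^{\rm grid}(r)-\mathcal N(r)\|\le C\delta .
$$

All equivariance error therefore comes from reading the pixels. Bilinear interpolation has error at most $|r|_2\delta^2/4$. Applying this to $r$ and to $\pi_Ar$ gives an explicit first improvement of (1).

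**Corollary 1.** *Assume (H1) and (H2). If $T$ is bilinear interpolation followed by $N_h$, then for $\|r\|_2<\infty$ and $A\in S$,*

$$
\|T(\pi_Ar)-\pi_AT(r)\|\le\tfrac12K|r|_2\,\delta^2 .
$$

**Equivariance of the input layer.** The layer (4) can have an equivariance error of smaller order than the usual interpolation error $\delta^s$.

**Theorem 2.** *For $\rho\ge\delta$, $\|r\|_s<\infty$ and $A\in S$,*

$$
\|\mathcal R_\rho r-r\|\le C_{s,t}|r|_s\,\rho^s,\qquad
\|\mathcal R_\rho\pi_Ar-\pi_A\mathcal R_\rho r\|\le C_{s,t}|r|_s\,\delta^s(\delta/\rho)^\kappa .
$$

**Equivariance of the entire network.** Combining the two theorems gives our counterpart of [1, Theorem 3].

**Theorem 3.** *Assume (H1) and (H2). For $\rho\ge\delta$, $\|r\|_s<\infty$ and $A\in S$,*

$$
\|T_{\rho,h}(\pi_Ar)-\pi_AT_{\rho,h}(r)\|\le C_{s,t}\,K\,|r|_s\;\delta^s\Big(\frac\delta\rho\Big)^{\kappa}.\tag{5}
$$

*If (H3) also holds, then uniformly for $r\in\mathcal B_s$,*

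$$
\|T_{\rho,h}(r)-\mathcal N(r)\|\le C(h+\rho^s).\tag{6}
$$

The estimate (5) does not use (H3). At bounded gain, it applies to $5\times5$ filters and to INRs that vary by order one inside a pixel. The bound (1) does not tend to zero in either case.

**Remark 1.** Ordinary convolutions can be kept at the price of $t$ forward passes. Let $N_h^{\rm grid}$ be the network of [1] on $h\mathbb Z^2$, and replace $N_h$ by the self-ensemble $t^{-1}\sum_A\pi_AN_h^{\rm grid}\pi_A^{-1}$, in the spirit of [21]. Theorems 1 and 3 remain valid.

### 3.4 Typical Examples

For $t=8$ and $\delta=1$, a typical anchor is $17+12\sqrt2$. Its distance from the pixel $(34,0)$ is $17-12\sqrt2<0.03$. After a rotation by $\pi/4$, it has the same distance from $(24,24)$. Its whole orbit can therefore be read with very little interpolation error.

For $C^2$ images and $h=\delta$, under (H1)–(H3), Theorem 3 gives the following orders.

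| Method | Distance to $\mathcal N$ | Error, $t=3,6,8,12$ | Error, $t=16,24$ | Error, $t=32$ |
|---|---|---|---|---|
| $T^{\rm grid}$ [1] | $\delta$ | $\delta$ | $\delta$ | $\delta$ |
| $\rho=\delta$ | $\delta$ | $\delta^2$ | $\delta^2$ | $\delta^2$ |
| $\rho=\delta^{1/2}$ | $\delta$ | $\delta^{5/2}$ | $\delta^{13/6}$ | $\delta^{29/14}$ |
| $\rho=\delta^{1/4}$ | $\delta^{1/2}$ | $\delta^{11/4}$ | $\delta^{9/4}$ | $\delta^{59/28}$ |

## 4 Optimality Results

A method that always returns zero is exactly equivariant, so a lower bound must take accuracy into account. For a target operator $\Psi$, define

$$
E(T)=\sup_{r\in\mathcal B_s}\max_{A\in S}\|T(\pi_Ar)-\pi_AT(r)\|,\qquad
D(T)=\sup_{r\in\mathcal B_s}\|T(r)-\Psi(r)\|.
$$

**The original discretization.** More smoothness does not improve the order of (1).

**Proposition 1.** *There is a network satisfying (H1)–(H3), with smooth kernels and a linear INR, such that for every $s\ge1$ we have $E(T^{\rm grid})\ge c_s\delta$ for all small $\delta$, with $c_s>0$.*

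**Arbitrary methods.** The next theorem places no restriction on linearity, continuity, locality or cost.

**Theorem 4.** *Fix $s\ge1$ and $t\notin\{1,2,4\}$. Let $\Psi$ be either the identity or a continuum network $\mathcal N$ that satisfies (H1)–(H3) and is not constant on $\mathcal B_s$. There are $c,C,a_0>0$, depending only on $s$, $t$ and $\Psi$, such that for $C\delta^s\le a\le a_0$,*

$$
c\,\delta^{s+\kappa}a^{-\kappa/s}\;\le\;\inf_{T:\,D(T)\le a}E(T)\;\le\;C\,\delta^{s+\kappa}a^{-\kappa/s}.\tag{7}
$$

*The upper bound is achieved by $\mathcal R_\rho$ or by $T_{\rho,h}$, respectively, with $h=\rho^s$ proportional to $a$.*

*If the infimum is restricted to methods that commute with translations by $\delta\mathbb Z^2$, then it lies between $c\delta^s$ and $C\delta^s$.*

For the identity target, $D(T)$ is the worst-case error in recovering the continuous image. Thus (7) also describes the super-resolution problem itself, whatever architecture is used.

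For network targets, we obtain the best improvement available within the tolerance of (1).

**Corollary 2.** *Let $s=2$, assume (H1)–(H3), and let $\Psi=\mathcal N$ be nonconstant on $\mathcal B_2$. As $\delta\to0$:*

1. *The method $T=T_{\sqrt\delta,\delta}$ is within $O(\delta)$ of $T^{\rm grid}$, uniformly on $\mathcal B_2$, and $E(T)=O(\delta^{2+\kappa/2})$.*
2. *Every family of methods uniformly within $O(\delta)$ of $T^{\rm grid}$ has $E(T)=\Omega(\delta^{2+\kappa/2})$.*
3. *For every $\epsilon>0$, some family with $D(T)\to0$ has $E(T)=O(\delta^{2+\kappa-\epsilon})$. Every family with $D(T)\to0$ has $E(T)/\delta^{2+\kappa}\to\infty$.*

By part 1, the error of $T_{\sqrt\delta,\delta}$ at any angle exceeds that of $T^{\rm grid}$ by at most $O(\delta)$. Arbitrary-angle bounds of the form $C\delta+\hat C/t$, as in [1, Corollary 4], therefore carry over.

**Rotation about a pixel corner.** The center of an image with even side lengths is a pixel corner. This changes the answer for some groups.

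**Corollary 3.** *Replace the pixel grid by $\delta(\mathbb Z[i]+\frac{1+i}2)$, keeping $t\notin\{1,2,4\}$. If $t$ is a power of two, then Lemma 1 and Theorems 2–4 remain valid. Otherwise, under the assumptions of Theorem 4, the infimum in (7) has order $\delta^s$.*

## 5 Conclusion

We improved the end-to-end equivariance bound for ASISR from $O(\delta)$ to $O(\delta^s(\delta/\rho)^\kappa)$ by changing the discretization. For fixed kernels, we showed that no algorithm has a better trade-off between accuracy and equivariance. The exponent is determined by the degree of $e^{2\pi i/t}$ over $\mathbb Q(i)$.

The results concern noise-free samples and a fixed finite group. We do not improve the $1/t$ term for angles outside that group. The gain beyond $\delta^s$ costs input resolution and exact shift equivariance, and Theorem 4 shows that both costs are unavoidable. Finally, the layers (2) evaluate filters at position-dependent offsets. We have run no experiments, and efficient implementation and training remain to be studied.

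## Supplementary Material

Constants $c,C$ may change from line to line. They never depend on $\delta,h,\rho,a$ or on the method $T$.

### A. Proof of Theorem 1 and Remark 1

**Equivariance.** Fix $U\in S$, and let $\tilde Y^l$ be the features of $\pi_Ug$. We claim that

$$
\tilde Y^l(Uy,UB)=Y^l(y,B)\qquad(y\in\Gamma_B).
$$

In (2), substitute $z=Uz'$ and $A=UA'$. We have

$$
\Gamma_{UA'}=U\Gamma_{A'},\qquad (UB)^{-1}(Uy-Uz')=B^{-1}(y-z'),\qquad (UB)^{-1}UA'=B^{-1}A'.
$$

The claim follows by induction on $l$.

The identity $z_{UA}(Ux)=Uz_A(x)$ holds for every $x$, including ties. Suppose that (3) uses the code $Y$ and the offset $u$ for $g$ at $x$. Then it uses the code $(Y^{U^{-1}A})_A$ and the offset $Uu$ for $\pi_Ug$ at $Ux$. By (H2), the two outputs agree.

**Lipschitz bound.** An open disc of diameter $(p+1)h$ contains at most $(p+1)^2$ points of any square grid of mesh $h$. Layer $l$ is therefore Lipschitz in the supremum norm with constant $n_{l-1}(p+1)^2F_l$. The offset in (3) does not depend on $g$, so the INR contributes only the factor $\sqrt{n_L}\,G^F$.

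**Consistency.** Assume (H3) and $r\in\mathcal B_1$. The kernels are integrable and $\sigma$ is $1$-Lipschitz. By induction, the functions $e^l(\cdot,B)$ are uniformly bounded and uniformly Lipschitz. Put $\epsilon_0=0$ and

$$
\epsilon_l=\max_B\sup_{y\in\Gamma_B}|Y^l(y,B)-e^l(y,B)|_\infty .
$$

Replacing $Y^{l-1}$ by $e^{l-1}$ in (2) costs at most $C\epsilon_{l-1}$. What remains are Riemann sums of uniformly Lipschitz functions supported in a disc of radius $R$. Each of the $O(h^{-2})$ relevant cells contributes an error $O(h^3)$. Hence $\epsilon_l\le C(\epsilon_{l-1}+h)$, and $\epsilon_L\le Ch$.

Each $z_A(x)$ is within $h$ of $x$, and the offset in (3) has length at most $h$. Since $\Phi$ is Lipschitz in both arguments, $\|N_h(r)-\mathcal N(r)\|\le Ch$. The argument does not use the orientations of the grids, so it also applies to $N_h^{\rm grid}$ and $T^{\rm grid}$. ∎

The same substitutions show that $\mathcal N$ commutes with $S$. It also commutes with all translations, and it is Lipschitz in the supremum norm on bounded measurable inputs.

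The self-ensemble in Remark 1 is equivariant by reindexing its sum. Each summand is $K$-Lipschitz and, on $\mathcal B_1$, within $Ch$ of $\pi_A\mathcal N\pi_A^{-1}=\mathcal N$. This proves the remark.

### B. Proof of Lemma 1

The minimal polynomial of $\omega$ over $\mathbb Q(i)$ is monic with coefficients in $\mathbb Z[i]$. Hence the ring $\mathcal O=\mathbb Z[i][\omega]$ has the $\mathbb Z[i]$-basis $1,\omega,\dots,\omega^{d-1}$.

For $\alpha\in\mathbb Q(i,\omega)$, write $\alpha_1=\alpha,\alpha_2,\dots,\alpha_d$ for its images under the $d$ embeddings into $\mathbb C$ that fix $\mathbb Q(i)$. The $\omega_j$ are distinct $t$-th roots of unity. By the Vandermonde determinant, $\alpha\mapsto(\alpha_1,\dots,\alpha_d)$ maps $\mathcal O$ onto a full lattice in $\mathbb C^d$. For $\alpha\in\mathcal O$, both $\operatorname{Tr}\alpha=\sum_j\alpha_j$ and $\prod_j\alpha_j$ lie in $\mathbb Z[i]$. In particular,

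$$
\prod_{j=1}^d|\alpha_j|\ge1\qquad(0\ne\alpha\in\mathcal O).\tag{8}
$$

For $\eta>0$, define the discrete set

$$
\Lambda_\eta=\{\alpha\in\mathcal O:\ |\alpha_j|\le\eta\text{ for }2\le j\le d\}.
$$

It is $S$-invariant because $|\omega_j|=1$. Each of its points satisfies

$$
\operatorname{dist}(\alpha,\mathbb Z[i])\le|\alpha-\operatorname{Tr}\alpha|\le(d-1)\eta.\tag{9}
$$

It remains to bound the gaps in $\Lambda_\eta$. Let $\mu$ be the covering radius of the embedded lattice in the norm $\max_j|w_j|$. The convex body

$$
|w_1|\le c_1(\mu/\eta)^{d-1},\qquad |w_j|\le\eta/\mu\quad(j\ge2)
$$

has volume $\pi^dc_1^2$, independently of $\eta$. For a large enough $c_1=c_1(t)$, Minkowski's convex body theorem gives a nonzero $\gamma\in\mathcal O$ whose image lies in it.

Given $z\in\mathbb C$, choose $\beta\in\mathcal O$ with $|\beta-z/\gamma|\le\mu$ and $|\beta_j|\le\mu$ for $j\ge2$. Then $\beta\gamma\in\Lambda_\eta$, and

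$$
|\beta\gamma-z|\le\mu|\gamma|\le c_1\mu^d\eta^{-(d-1)} .
$$

Take $\eta=(c_1\mu^d\delta/\rho)^\kappa$ and $X=\delta\Lambda_\eta$. The last estimate gives property 2, and (9) gives property 3. ∎

### C. Proofs of Theorems 2 and 3

Fix $z$ and put $v=[z]_\delta$. Let $w$ be the remainder of the Taylor polynomial of $r$ of degree $s-1$ at $v$. Then $|w(y)|_\infty\le|r|_s|y-v|^s/s!$ and $w(v)=0$. If $\ell_\nu$ are the Lagrange polynomials of $\Delta$, polynomial reproduction gives

$$
Qr(z)-r(z)=\sum_{\nu\in\Delta\setminus\{0\}}w(v+\delta\nu)\,\ell_\nu\Big(\frac{z-v}\delta\Big)-w(z).
$$

For $\nu\ne0$ we have $\ell_\nu(0)=0$, so $|\ell_\nu(y)|\le C|y|$ for $|y|\le1$. Since $|z-v|\le\delta$,

$$
|Qr(z)-r(z)|_\infty\le C_s|r|_s\,\delta^{s-1}\operatorname{dist}(z,\delta\mathbb Z^2).\tag{10}
$$

Next, each point $(\varepsilon/\rho)(x_\nu(y)-y)$ is within $\varepsilon$ of $\nu$. The choice of $\varepsilon$ gives $\|P_0f\|\le2\sup_X|f|_\infty$. All the $x_\nu(y)$ are within $s\rho/\varepsilon$ of $y$. Subtracting the Taylor polynomial at $y$ therefore gives

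$$
\|P_0(r|_X)-r\|\le C_s|r|_s\rho^s .
$$

Both estimates pass to the average $P$, which commutes with $S$.

By (10) and property 3 of Lemma 1,

$$
\|\mathcal R_\rho r-P(r|_X)\|\le C|r|_s\,\delta^s(\delta/\rho)^\kappa.\tag{11}
$$

Since $\rho\ge\delta$, the first assertion of Theorem 2 follows. The map $r\mapsto P(r|_X)$ is exactly equivariant. Applying (11) to $r$ and to $\pi_Ar$ proves the second assertion.

For Theorem 3, Theorem 1 gives

$$
\|T_{\rho,h}(\pi_Ar)-\pi_AT_{\rho,h}(r)\|
=\|N_h(\mathcal R_\rho\pi_Ar)-N_h(\pi_A\mathcal R_\rho r)\|
\le K\|\mathcal R_\rho\pi_Ar-\pi_A\mathcal R_\rho r\|.
$$

Under (H3), it also gives $\|T_{\rho,h}(r)-\mathcal N(r)\|\le K\|\mathcal R_\rho r-r\|+Ch$. Now (5) and (6) follow from Theorem 2. ∎

### D. Proof of Proposition 1

Take $L=n_0=1$, with one channel per orientation. Let $k^1$ be smooth and radial with integral $1$. Choose the bias so large that ReLU acts as the identity for all inputs bounded by $1$. Let $\Phi(Y)(u)=t^{-1}\sum_AY^A$.

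Choose $r\in\mathcal B_s$ equal to $\lambda\operatorname{Re}x$ on $|x|\le R+2$, with $\lambda>0$ fixed. The sampled kernel is even. For $g=r$ and $g=\pi_\omega r$, the features at pixels $|v|\le2$ therefore equal $b^1+m_\delta g(v)$, where

$$
m_\delta=\delta^2\sum_{z\in\delta\mathbb Z^2}k^1(z)\longrightarrow1 .
$$

Since $|\operatorname{Re}\omega|+|\operatorname{Im}\omega|>1$, some $x\in(-\delta/2,\delta/2)^2$ has $\operatorname{Re}(\omega^{-1}x)>\delta/2$. Then $[x]_\delta=0$ and $\operatorname{Re}[\omega^{-1}x]_\delta=\delta$. The equivariance error at $x$ is $|m_\delta|\lambda\delta$. ∎

### E. Three Lemmas for the Lower Bound

The argument has three steps. Pixels close to all the rotated grids are sparse. A nearly equivariant method responds weakly to a perturbation that vanishes on those pixels. The target, however, responds to some such perturbation.

Fix a smooth function $\chi$ supported in $|z|\le1/3$, with $\chi(0)=1$ and $\int\chi=0$.

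**Lemma 2.** *Let $\rho\ge\delta$ and $\eta=((2t)^{-d}\delta/\rho)^\kappa$. Distinct points of*

$$
Z=\{v\in\delta\mathbb Z^2:\operatorname{dist}(v,A\delta\mathbb Z^2)\le\eta\delta\text{ for all }A\in S\}
$$

*are at distance at least $\rho$.*

*Proof.* Note that $\eta\le1/(2t)<1/4$. For distinct $v,v'\in Z$, put $z=(v-v')/\delta$, so that $|z|\ge1$. For $0\le k<t$, choose $w_k\in\mathbb Z[i]$ with $|\omega^{-k}z-w_k|\le2\eta$. Set $\alpha=\sum_kw_k\omega^k\in\mathcal O$. Then

$$
\alpha_j=z\sum_{k=0}^{t-1}(\omega_j/\omega)^k+\sum_{k=0}^{t-1}(w_k-\omega^{-k}z)\,\omega_j^k .
$$

The first term is $tz$ for $j=1$ and zero for $j\ge2$. The second has modulus at most $2t\eta<t/2$. Thus $0<|\alpha|\le2t|z|$, and $|\alpha_j|\le2t\eta$ for $j\ge2$. By (8), $1\le(2t)^d\eta^{d-1}|z|=\delta|z|/\rho$. ∎

Call a rotated and translated copy $\Gamma$ of $\delta\mathbb Z^2$ a *test grid* for $T$ if

$$
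r,r'\in\mathcal B_s,\quad r|_\Gamma=r'|_\Gamma\quad\Longrightarrow\quad\|T(r)-T(r')\|\le2E(T).
$$

Every $A\delta\mathbb Z^2$ with $A\in S$ is a test grid. Indeed, if $r$ and $r'$ agree there, then $\pi_A^{-1}r$ and $\pi_A^{-1}r'$ have the same pixels. Their common output is within $E(T)$ of both $\pi_A^{-1}T(r)$ and $\pi_A^{-1}T(r')$.

**Lemma 3.** *Let $\Gamma_0=\delta\mathbb Z^2,\Gamma_1,\dots,\Gamma_m$ be test grids for $T$, and let $\eta,\tau\in(0,1)$. Put*

$$
Z=\{v\in\Gamma_0:\operatorname{dist}(v,\Gamma_j)\le\eta\delta\text{ for all }j\}.
$$

*If $\|f\|_s\le1-\tau$, $\|u\|_s\le\tau/2$ and $u|_Z=0$, then*

$$
\|T(f+u)-T(f)\|\le C_{s,m,\tau}\Big(1+\frac{\|u\|}{\eta\delta^s}\Big)E(T).
$$

*Proof.* We first split $u$ into pieces that each vanish on one test grid. For $v\in\Gamma_0\setminus Z$, choose $j(v)\ge1$ with $\operatorname{dist}(v,\Gamma_{j(v)})>\eta\delta$. The closed disc of radius $\delta/3$ about $v$ contains at most one point $w$ of $\Gamma_{j(v)}$. Define

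$$
\beta_v(z)=\chi\Big(\frac{z-v}\delta\Big)\operatorname{Re}\frac{z-w}{v-w},
$$

omitting the second factor if there is no such $w$. Then $\beta_v(v)=1$, and $\beta_v$ vanishes on $\Gamma_{j(v)}$. On the disc, the affine factor is bounded by $1/\eta$ and its gradient by $1/(\eta\delta)$. The Leibniz rule gives $\|\beta_v\|_s\le C/(\eta\delta^s)$.

Set

$$
u_j=\sum_{v:\,j(v)=j}u(v)\beta_v\quad(1\le j\le m),\qquad u_0=u-\sum_{j=1}^mu_j .
$$

For $j\ge1$, the function $u_j$ vanishes on $\Gamma_j$. The discs are disjoint and $u|_Z=0$, so $u_0$ vanishes on $\Gamma_0$. Disjointness also gives

$$
W:=\sum_{j=0}^m\|u_j\|_s\le C\Big(1+\frac{\|u\|}{\eta\delta^s}\Big).
$$

The pieces may be large, so we add them in small portions. Let $n=\lfloor2W/\tau\rfloor+1$. Starting from $f$, perform $n$ rounds, each adding $u_0/n,\dots,u_m/n$ in turn. Every intermediate image has the form

$$
f+\frac knu+\frac1n\sum_{j<j_0}u_j,\qquad 0\le k<n,\quad 0\le j_0\le m+1.
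$$

Its $C^s$ norm is at most $1-\tau+\tau/2+W/n\le1$. Consecutive images agree on a test grid, and the last image is $f+u$. The total change of the output is therefore at most $2n(m+1)E(T)$. ∎

**Lemma 4.** *Let $\Psi$ be as in Theorem 4. There are $\tau,\rho_0\in(0,1)$ and $c_0,C>0$ with the following property. For every $0<\rho\le\rho_0$ and every $\rho$-separated set $Z$, possibly empty, there are $f,u$ with*

$$
\|f\|_s\le1-\tau,\qquad \|u\|_s\le\tau/2,\qquad \|u\|\le C\rho^s,\qquad u|_Z=0,
$$

*and $\|\Psi(f+u)-\Psi(f)\|\ge c_0\rho^s$.*

*Proof.* Suppose first that $\Psi$ is the identity. Choose $x$ at distance $\rho/2$ from a point of $Z$, or arbitrarily if $Z$ is empty. Then $\operatorname{dist}(x,Z)\ge\rho/2$. Take $\tau=1/2$, $f=0$, and $u=c_0\rho^s\chi((\cdot-x)/\rho)$ in each channel, with $c_0$ small.

Now let $\Psi=\mathcal N$. Since $\mathcal N$ is continuous and nonconstant on $\mathcal B_s$, there are $\tau\in(0,1)$ and images $r_0,r_1$ of $C^s$ norm at most $1-\tau$ with

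$$
\vartheta:=\|\mathcal N(r_1)-\mathcal N(r_0)\|>0 .
$$

Let $M\ge1$ be a constant to be chosen. Put $J=\lceil M\rho^{-s}\rceil$ and $q=(r_1-r_0)/J$. By the triangle inequality, one of the images $f=r_0+kq$, $0\le k<J$, satisfies

$$
\|\mathcal N(f+q)-\mathcal N(f)\|\ge\vartheta/J.\tag{12}
$$

By convexity, $\|f\|_s\le1-\tau$.

We correct $q$ so that it vanishes on $Z$. Define

$$
w=\sum_{z\in Z}q(z)\,\chi\Big(\frac{\cdot-z}\rho\Big),\qquad u=q-w .
$$

The summands have disjoint supports, and $\|q\|_s\le2/J$. Hence $u|_Z=0$, and

$$
\|u\|\le C/J\le C\rho^s,\qquad \|u\|_s\le C_s\rho^{-s}/J\le C_s/M .
$$

Fix $M$ so that $C_s/M\le\tau/2$.

The first convolution barely responds to $w$. Because $\int\chi=0$, we may subtract from the kernel its value at the center of each bump. Since the kernel is Lipschitz, each bump contributes at most $C\rho^3/J$ to

$$
\int k^1\big(B^{-1}(y-y')\big)\,w(y')\,dy' .
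$$

By separation, at most $C\rho^{-2}$ bumps meet the support of the kernel. The integral is thus bounded by $C\rho/J$, uniformly in $y$ and $B$. All later layers and the INR are Lipschitz, so

$$
\|\mathcal N(f+u)-\mathcal N(f+q)\|\le C\rho/J .
$$

Choose $\rho_0$ with $C\rho_0\le\vartheta/2$. Then (12) gives

$$
\|\mathcal N(f+u)-\mathcal N(f)\|\ge\frac{\vartheta}{2J}\ge\frac{\vartheta}{4M}\rho^s .\qquad∎
$$

### F. Proof of Theorem 4

**Upper bounds.** Take $T=\mathcal R_\rho$ for the identity target, and $T=T_{\rho,h}$ with $h=\rho^s$ for a network target. By Theorems 2 and 3, there is $C_1\ge1$ such that for $\delta\le\rho\le1$,

$$
D(T)\le C_1\rho^s,\qquad E(T)\le C_1\delta^s(\delta/\rho)^\kappa .
$$

The choice $\rho=(a/C_1)^{1/s}$ proves the upper bound in (7).

The method $T=\Psi\circ Q$ commutes with pixel shifts, and (10) gives $D(T)\le C\delta^s$. Since $\Psi$ commutes with $S$, we also have $E(T)\le2D(T)$.

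**Lower bound for arbitrary methods.** Suppose that $D(T)\le a$, and put $\rho=(4a/c_0)^{1/s}$. With suitable constants in the condition $C\delta^s\le a\le a_0$, we have $\delta\le\rho\le\rho_0$.

Take $\eta$ and $Z$ from Lemma 2, and then $f$ and $u$ from Lemma 4. Both $f$ and $f+u$ lie in $\mathcal B_s$, so

$$
\|T(f+u)-T(f)\|\ge c_0\rho^s-2a=\tfrac12c_0\rho^s .
$$

Apply Lemma 3 to the grids $A\delta\mathbb Z^2$, $A\in S$. Since $\rho^s/(\eta\delta^s)\ge1$, it bounds the left side by $C\rho^sE(T)/(\eta\delta^s)$. Hence

$$
E(T)\ge c\,\eta\,\delta^s.\tag{13}
$$

Substituting the values of $\eta$ and $\rho$ proves the lower bound in (7).

**Lower bound with shift equivariance.** If $T$ commutes with pixel shifts, every translate of a test grid by an element of $\delta\mathbb Z^2$ is again a test grid. Use

$$
\Gamma_0=\delta\mathbb Z^2,\qquad \Gamma_1=\omega\delta\mathbb Z^2,\qquad \Gamma_2=\delta+\Gamma_1 .
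$$

Put $\eta=\frac13\operatorname{dist}(\omega^{-1},\mathbb Z[i])$, which is positive because $t\notin\{1,2,4\}$. The distance between $\Gamma_1$ and $\Gamma_2$ is $3\eta\delta$, so the set $Z$ in Lemma 3 is empty. The preceding argument gives (13), now with $\eta$ depending only on $t$. ∎

### G. Proofs of Corollaries 2 and 3

**Corollary 2.** By Theorems 1 and 3, both $T^{\rm grid}$ and $T_{\sqrt\delta,\delta}$ are within $O(\delta)$ of $\mathcal N$. Together with (5), this proves part 1.

A family as in part 2 has $D(T)=O(\delta)$. Apply (7) with $a$ a constant multiple of $\delta$.

For part 3, take $h=\delta$ and $\rho=\delta^{\min(1,\epsilon/\kappa)}$. Conversely, if $D(T)\to0$, then (7) gives $\liminf E(T)/\delta^{2+\kappa}\ge ca^{-\kappa/2}$ for every fixed $a\in(0,a_0]$. Let $a\to0$. ∎

**Corollary 3.** Put $o=(1+i)/2$, and define $Q$ using the new pixel grid. The proofs of (10) and of Lemmas 3 and 4 do not depend on the position of the grid. The proof of Lemma 2 uses only differences of grid points. Thus both lower bounds of Theorem 4 persist, as does the upper bound $O(\delta^s)$ for $\Psi\circ Q$.

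Suppose that $t$ is a power of two. Then $d=t/4$ and $\omega^d=i$. Consider

$$
\mathcal M=\{\alpha\in\mathbb Q(i,\omega):\operatorname{Tr}(\omega^k\alpha)\in\mathbb Z[i]+o\text{ for all }k\}.
$$

The trace form is nondegenerate, so some $\xi$ satisfies $\operatorname{Tr}(\omega^k\xi)=o$ for $0\le k<d$. Since $io=o-1$, we have $\xi\in\mathcal M$. The set $\mathcal M$ is $S$-invariant and contains $\xi+\mathcal O$. Its image in $\mathbb C^d$ is a translate of a lattice.

In Section B, define $\Lambda_\eta$ with $\mathcal M$ in place of $\mathcal O$. Then (9) holds with $\mathbb Z[i]+o$. For the covering estimate, keep $\gamma$ and choose $\beta\in\mathcal O$ with

$$
|\beta-(z-\xi)/\gamma|\le\mu,\qquad |\beta_j+\xi_j/\gamma_j|\le\mu\quad(j\ge2).
$$

The point $\xi+\beta\gamma$ lies in $\Lambda_\eta$ and is within $\mu|\gamma|$ of $z$. This proves Lemma 1 for the new grid, and the upper bounds follow as before.

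Finally, suppose that $t$ has an odd prime factor $q$. Let $z$ be within $\eta$ of $A(\mathbb Z[i]+o)$ for every $A\in S$. Summing $A^{-1}z$ over the $q$-th roots of unity shows that $0$ is within $q\eta$ of $\mathbb Z[i]+qo=\mathbb Z[i]+o$. Hence $q\eta\ge1/\sqrt2$. For $\eta=1/(2q)$, the set $Z$ in Lemma 3 is therefore empty, and (13) gives $E(T)\ge c\delta^s$. ∎
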